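# Limit-determinization of Emerson-Lei automata: the cost of Inf-atoms is quasi-polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition-based Emerson-Lei automata (TELA) can be limit-determinized with a blow-up that is exponential in the length of the acceptance formula. We ask how much of this cost is due to the Inf-atoms. We show that a TELA with $n$ states, $f$ distinct Fin-sets and $\ell$ Inf-atoms has an equivalent limit-deterministic Büchi automaton with $2^{O(n+f)}\,\ell^{O(\log \ell)}$ states, which is also good-for-MDP. If the output may have a fin-less Emerson-Lei condition, then $\ell$ can be replaced by the number of distinct Inf-sets. The dependence on $\ell$ cannot be made polynomial. There are fin-less TELA with two states and $O(\ell)$ letters for which every equivalent limit-deterministic TELA, whatever its acceptance condition, has $\ell^{\Omega(\log \ell/\log\log \ell)}$ states. The exponential dependence on $n$ and $f$ is also necessary. Over unrestricted alphabets, this determines the logarithm of the worst-case blow-up up to a factor $O(\log\log \ell)$.

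## 1 Introduction

Automata-based verification of probabilistic systems needs $\omega$-automata with restricted nondeterminism. Limit-deterministic automata, whose accepting runs make only finitely many choices, suffice for qualitative questions [20, 5]. If they are also *good-for-MDP*, they can be used to compute maximal probabilities [10, 19, 11]. At the same time, many tools now produce automata whose acceptance condition is an arbitrary positive Boolean formula over atoms $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$ [8, 2].

John, Jantsch, Baier and Klüppelholz [13] defined limit-determinism for such TELA. They showed that a TELA with $n$ states and condition $\alpha$ has an equivalent limit-deterministic, good-for-MDP Büchi automaton with $2^{O(n+|\alpha|)}$ states. Their automaton guesses a disjunct of the disjunctive normal form of $\alpha$. The alternative they compare with passes through a conjunctive normal form. Both are exponential in $|\alpha|$ even if $\alpha$ is *fin-less*, that is, has no Fin-atoms.

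For Fin-atoms an exponential cost is expected, since it already arises when translating to nondeterministic Büchi automata [18]. For Inf-atoms there is no such reason. A nondeterministic automaton can traverse a fin-less formula over and over, choosing a branch at each disjunction. A limit-deterministic automaton, however, must eventually stop choosing, so it appears to need one stored choice per disjunction. This raises the question: *how many states do Inf-atoms cost in limit-determinization?*

**Contribution.** The cost of $\ell$ Inf-atoms is neither exponential nor polynomial. It is $2^{(\log \ell)^{2-o(1)}}$.

We first prove a scheduling lemma: among finitely many recurring tasks, two suffice to generate timeouts that are fair to all of them (Sec. 3). It yields limit-deterministic good-for-MDP Büchi automata with $2^f\,33^n\,\ell^{O(\log \ell)}$ states, where $f$ counts the distinct Fin-sets (Thm. 4.5). Expanding the formula cannot give such a bound, since every generalized Rabin form may have length $2^{\Omega(\sqrt \ell)}$ (Prop. 4.6).

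We then prove a lower bound of $\ell^{\Omega(\log \ell/\log\log \ell)}$ (Thm. 5.1). It holds for two-state inputs and outputs with arbitrary acceptance. For Büchi outputs it holds already for deterministic one-state inputs. A factor $\log\log\ell$ in the exponent remains between the two bounds.

**Related work.** Limit-determinization of Büchi and generalized Büchi automata [5, 10, 4] rests on the breakpoint construction [16]. We reuse its correctness argument, and we follow [13] in guessing the Fin-sets and in using a subset automaton as initial component. Translations from temporal logic treat Boolean combinations of recurrence properties by guessing sets of subformulas [19, 9] or by products [6]. Complementation of fin-less TELA is studied in [12], with bounds in terms of the number of minimal models of the negated condition. Complementation of limit-deterministic TELA and of the larger class of elevator automata is studied in [1]. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for limit-determinization in terms of the Inf-atoms.

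Our lower bound borrows three ideas. Defeating all acceptance conditions at once, by preserving what a run visits infinitely often, is done by Yan [22]. The counting in Lem. 5.2 is in the spirit of the satisfiability coding lemma [17]. The words of Lem. 5.4 are a monoid analogue of Brunnian, or picture-hanging, words in free groups [7].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. The letter $w_t$ of a word $w=w_0w_1\dots$ is read in *step* $t$, between the times $t$ and $t+1$. We write $w[s,t)=w_s\dots w_{t-1}$.

**Automata.** A TELA is a tuple $\mathcal A=(Q,\Sigma,\delta,I,\alpha)$ with finite $Q$ and $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and initial states $I\subseteq Q$. The condition $\alpha$ is built with $\wedge$ and $\vee$ from the atoms true, false, $\mathrm{Inf}(T)$ and $\mathrm{Fin}(T)$, where $T\subseteq\delta$. Its length $|\alpha|$ counts atoms with multiplicity, and so does the number of Inf-atoms. A run satisfies $\mathrm{Inf}(T)$ if it takes transitions of $T$ infinitely often, and $\mathrm{Fin}(T)$ otherwise. The language $\mathcal L(\mathcal A)$ consists of the words with a run from $I$ that satisfies $\alpha$.

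A *Büchi* condition is a single Inf-atom. A *generalized Rabin* condition, called DNF in [13], is a disjunction of conditions $\mathrm{Fin}(T_0)\wedge\bigwedge_j\mathrm{Inf}(T_j)$. We write $\theta(R,a)$ for the set of $a$-successors of $R\subseteq Q$, and extend this to finite words.

Following [13], $\mathcal A$ is *limit-deterministic* if there is a set $Q_D\subseteq Q$ such that no transition leaves $Q_D$, each state of $Q_D$ has at most one successor per letter, and every accepting run enters $Q_D$.

Every nonempty $\omega$-regular language contains an ultimately periodic word. An inclusion between $\omega$-regular languages therefore needs to be checked only on such words.

**Probabilistic systems.** Let $\mathcal M$ be a finite Markov decision process (MDP) whose states $s$ carry labels $L(s)\in\Sigma$. Let $\mathcal G$ be a TELA with one initial state. In state $(s,q)$ of the product $\mathcal M\times\mathcal G$, a scheduler picks an action of $s$ and an $L(s)$-successor of $q$. The automaton is *good-for-MDP* [11] if, for all $\mathcal M$, the maximal probability of producing an accepting run in $\mathcal M\times\mathcal G$ equals $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal G))$. The former never exceeds the latter [15].

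We use two standard facts [3, Ch. 10]. The maximal probability of an $\omega$-regular property is attained by a finite-memory scheduler. A finite Markov chain almost surely reaches a bottom strongly connected component (BSCC) and visits all its states infinitely often.

## 3 Fair schedules from two tasks

A deterministic automaton that waits for one branch of a disjunction may wait forever, so it needs timeouts. Events can be arbitrarily far apart, so the timeouts must be derived from other events in the input.

We describe the act of waiting for something by the function that maps its starting time to its finishing time. A *task* is a nondecreasing function $x:\mathbb N\to\mathbb N$ with $x(t)>t$ that has a *period* $P\ge1$, meaning that $x(t+P)=x(t)+P$ for all large $t$. The task *fits into* an interval $[s,s')$ if $x(s)\le s'$. It then also fits into every larger interval.

**Definition 3.1.** Let $x,y$ be tasks, let $M\ge3$ be odd and let $0\le o<M$. Put $s_0=0$, and
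$$s_{j+1}=x(s_j)\ \text{ for even } j,\qquad s_{j+1}=y(s_j)\ \text{ for odd } j .$$
*Phase* $j$ of the *schedule* $(x,y,M,o)$ is the interval $[s_j,s_{j+1})$. Its *bit* is $j\bmod 2$, except that the bit is flipped if $j\equiv o \pmod M$. A *$\beta$-slot* is a maximal union of consecutive phases with bit $\beta$.

**Lemma 3.2.** *Let $E$ be a nonempty finite set of tasks and let $M>2|E|$ be odd. There are $x,y\in E$ and $o<M$ such that every $z\in E$ fits into infinitely many $0$-slots and infinitely many $1$-slots of the schedule $(x,y,M,o)$.*

The proof chooses the pair $x,y$ that alternates most slowly. A *clock* implements a schedule: it runs devices for $x$ and $y$ in turn and counts phases modulo $2M$. If one of these devices never finishes, the clock stays in its current slot forever. There are only $|E|^2M$ choices of $x,y,o$, so they can be guessed once and stored.

## 4 Limit-determinization

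### 4.1 Fin-less conditions

Let $C$ be a finite set of colours. For $v\in(2^C)^\omega$, let $\mathrm{rec}(v)$ be the set of colours that occur in infinitely many letters. For a positive Boolean formula $\varphi$ over $C$, let $L_\varphi=\{v\mid \mathrm{rec}(v)\models\varphi\}$.

**Proposition 4.1.** *If $\varphi$ has at most $\ell\ge2$ occurrences of variables, then $L_\varphi$ is a union of languages of complete deterministic Büchi automata with $\ell^{O(\log\ell)}$ states in total.*

We may assume that $\varphi$ is not constant. By Wegener's theorem [21], it is equivalent to a positive formula without constants that has binary connectives and height $H=O(\log\ell)$. We use this formula. Let $S<2^{H+1}$ be its number of nodes, and let $M=2S+1$.

The automata have one clock for each height $h\in[H]$. A *monitor* for a node $g$ can be started at any time and works as follows.

- If $g$ is a colour, it finishes after reading a letter that contains $g$.
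- If $g=g_0\wedge g_1$, it runs a monitor for $g_0$ and then one for $g_1$.
- If $g=g_0\vee g_1$ has height $h$, it waits for a slot of clock $h$ to begin. At the beginning of each $\beta$-slot it starts a monitor for $g_\beta$. If that monitor finishes by the end of the slot, the monitor for $g$ finishes with it. Otherwise the attempt is discarded.

The *parameters* of clock $h$ are two nodes of height less than $h$ and an offset $o<M$. The clock alternates between its own monitors for these two nodes.

Each choice of parameters gives one deterministic automaton. It runs the clocks and one further monitor for the root. Whenever this monitor finishes, the transition is accepting and the monitor is restarted. The saving comes from the fact that a single clock serves all disjunctions of its height.

### 4.2 Five breakpoint sets suffice

Now consider a transition relation $\delta$ on $n$ states with sets $T_1,\dots,T_k\subseteq\delta$, whose indices we call colours. Given a word $w$ and $R_0\subseteq Q$, put $R_{t+1}=\theta(R_t,w_t)$. Call $(R_0,w)$ *live* if all $R_t$ are nonempty.

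For live $(R_0,w)$, let $b_c(t)$ be the least $u>t$ such that every state of $R_u$ is reached from $R_t$ by a path on $w[t,u)$ that meets $T_c$. If there is no such $u$, let $b_c(t)=\infty$. Paths can be extended backwards, so $b_c$ is nondecreasing.

The usual *breakpoint test* computes $b_c(t)$ with one register $B\subseteq R_u$. The register is empty at time $t$. In each step it is replaced by the successors of $B$ together with the $T_c$-successors of $R_u$. The test finishes when the register equals the current set of states. Define
$$X(R_0,w)=\{c\mid b_c(t)<\infty\text{ for all }t\}.$$
The next lemma is the standard correctness argument for breakpoints [5, 4, 13].

**Lemma 4.2.**
1. *If $(R_0,w)$ is live, then some run on $w$ from $R_0$ satisfies $\mathrm{Inf}(T_c)$ for all $c\in X(R_0,w)$.*
2. *For every run $q_0q_1\dots$ on $w$ there is $t\ge1$ such that $X(\{q_t\},w[t,\infty))$ contains every $c$ for which the run satisfies $\mathrm{Inf}(T_c)$.*

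Running all $k$ tests in parallel would take $k$ registers. With clocks, five registers can be shared among all of them.

**Proposition 4.3.** *For $k\ge2$ there is a deterministic transducer $\mathcal T$ with $33^n\,k^{O(\log k)}$ states and outputs in $2^{[k]}$ that has the following properties. Each state $q$ carries a nonempty set $R(q)\subseteq Q$. It has an $a$-successor iff $\theta(R(q),a)\ne\emptyset$, and the successor carries this set. Moreover:*

1. *If $(R(q),w)$ is live, the output $v$ produced from $q$ on $w$ satisfies $\mathrm{rec}(v)\subseteq X(R(q),w)$.*
2. *If $(R_0,w)$ is live and $w$ is ultimately periodic, then equality holds for some $q$ with $R(q)=R_0$.*

The transducer has $H=\lceil\log k\rceil$ clocks with modulus $M=10k^2+1$. A *channel* is a pair $(r,\sigma)$ of a register $r\in[5]$ and a string $\sigma\in\{0,1\}^h$ with $h\le H$. It is *open* in those steps in which clocks $1,\dots,h$ show the bits $\sigma$. A *probe* for $c$ on this channel runs the breakpoint test for $c$ in register $r$ while the channel is open. It discards an unfinished test when the channel closes, and starts afresh when it reopens.

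Channels are allocated as follows, starting from $\Gamma_0=[5]\times\{\varepsilon\}$. The parameters of clock $h+1$ are an offset and two probes on channels of $\Gamma_h$, between which it alternates. These channels, at most two, become *reserved*, and
$$\Gamma_{h+1}=\{(r,\sigma\beta)\mid (r,\sigma)\in\Gamma_h\text{ is not reserved},\ \beta\in\{0,1\}\}.$$
From $|\Gamma_{h+1}|\ge2(|\Gamma_h|-2)$ we get $|\Gamma_h|\ge4+2^h$. So we can reserve the first $k$ channels of $\Gamma_H$, one for each colour. On its channel, a probe for $c$ is run repeatedly, and $c$ is output whenever it finishes.

### 4.3 The construction

Let $\mathcal A=(Q,\Sigma,\delta,I,\alpha)$ have Inf-sets $T_1,\dots,T_k$ and Fin-sets $U_1,\dots,U_f$. For $J\subseteq[f]$, let $\mathcal T_J$ be the transducer for the relation $\delta_J=\delta\setminus\bigcup_{j\in J}U_j$ and the sets $T_c\cap\delta_J$. Obtain the formula $\varphi_J$ from $\alpha$ by replacing $\mathrm{Inf}(T_c)$ with $c$, and $\mathrm{Fin}(U_j)$ with the truth value of "$j\in J$".

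**Definition 4.4.** The automaton $\mathcal G^{\mathrm{EL}}$ consists of the subset automaton $(2^Q,\theta)$ with initial state $I$, disjoint copies of all $\mathcal T_J$, and *bridge* transitions $(P,a,q)$ for all transducer states $q$ with $R(q)\subseteq\theta(P,a)$. Its condition is $\mathrm{Inf}(\Delta)\wedge\alpha'$, where $\Delta$ is the set of transducer transitions and $\alpha'$ arises from $\alpha$ by two replacements:

- $\mathrm{Inf}(T_c)$ becomes $\mathrm{Inf}$ of the transitions that output $c$;
- $\mathrm{Fin}(U_j)$ becomes $\mathrm{Inf}$ of the transitions of all $\mathcal T_J$ with $j\in J$.

The Büchi automaton $\mathcal G^{\mathrm B}$ is built in the same way, except that the output of $\mathcal T_J$ is fed into the disjoint union of the automata of Prop. 4.1 for $\varphi_J$, restricted to their reachable states. These automata supply the accepting transitions, and a bridge may enter any of their states.

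**Theorem 4.5.** *Let $\mathcal A$ be a TELA with $n$ states, $f$ distinct Fin-sets, at most $k$ distinct Inf-sets and at most $\ell$ Inf-atoms, where $2\le k\le\ell$. Then $\mathcal G^{\mathrm{EL}}$ and $\mathcal G^{\mathrm B}$ are limit-deterministic, good-for-MDP and equivalent to $\mathcal A$. Furthermore:*

1. *$\mathcal G^{\mathrm{EL}}$ has at most $2^f\,33^n\,k^{O(\log k)}$ states and a fin-less condition of length $|\alpha|+1$.*
2. *$\mathcal G^{\mathrm B}$ has at most $2^f\,33^n\,\ell^{O(\log\ell)}$ states.*

One might hope to reach such a bound with the constructions of [13] and a better normal form, for instance one that mixes DNF and CNF. The following family rules this out. For $\lambda\in[m]\times[K]$, take a *pair* of colours $a_\lambda,b_\lambda$. The pairs $(i,j)$ with a fixed $i$ form *row* $i$. Let $C$ be the set of these $2mK$ colours, and let
$$\varphi_{m,K}=\bigwedge_{i\in[m]}\ \bigvee_{j\in[K]}\ (a_{i,j}\wedge b_{i,j}).$$
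Let $\mathcal D_{m,K}$ be the one-state deterministic TELA over $C$ with condition $\varphi_{m,K}$, where $c$ stands for $\mathrm{Inf}$ of the $c$-loop.

**Proposition 4.6.** *The condition of $\mathcal D_{m,2m}$ has length $4m^2$. Every generalized Rabin condition satisfied by the same sets of transitions has length at least $2^m$.*

## 5 Lower bounds

### 5.1 A two-state automaton

An output automaton with arbitrary acceptance could simply copy $\mathcal D_{m,K}$. We prevent this by letting the input announce only afterwards whether a colour counts.

Let $\Sigma=C\cup\{\oplus,\ominus\}$. A *block* is a word in $C^*\oplus$ or $C^*\ominus$. The colours in a block that ends with $\oplus$ are *kept*. The TELA $\mathcal A_{m,K}$ has two states $q_\oplus,q_\ominus$, both initial. Its transitions are $(q_s,c,q_s)$ and $(q_s,s,q_{s'})$ for $c\in C$ and $s,s'\in\{\oplus,\ominus\}$. Its condition is $\varphi_{m,K}$, where $c$ stands for $\mathrm{Inf}(\{(q_\oplus,c,q_\oplus)\})$.

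An infinite sequence of blocks has exactly one run. It is accepted iff the colours that are kept infinitely often satisfy $\varphi_{m,K}$.

**Theorem 5.1.** *Let $m\ge8$ and $K=m^{4m}$.*

1. *Every limit-deterministic TELA equivalent to $\mathcal A_{m,K}$ has at least $m^{m^2}$ states.*
2. *Every limit-deterministic Büchi automaton equivalent to $\mathcal D_{m,K}$ has at least $m^{m^2}$ states.*

The condition has $2mK\le m^{5m}$ atoms. Taking the largest $m$ with $m^{5m}\le\ell$ gives the bound $\ell^{\Omega(\log\ell/\log\log\ell)}$. All Inf-sets are distinct, so the bound also holds with $k$ in place of $\ell$.

Fix a limit-deterministic automaton $\mathcal B$ as in the theorem. Let $D$ be its deterministic part $Q_D$ together with a rejecting sink, and let $N=|D|$. Words act on $D$, and we write $qu$ for the state reached from $q$ on $u$. With $p=N!$, the words $u^p$ and $u^{2p}$ act in the same way for every $u$.

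### 5.2 Hiding one colour

The first step is to find background noise in which any given state overlooks almost every additional colour.

**Lemma 5.2.** *There are words $e\in C^*$ and $g_\lambda\in C^*$, for $\lambda\in[m]\times[K]$, such that:*

1. *$e$ contains exactly one colour of each pair;*
2. *$g_\lambda$ contains the other colour of pair $\lambda$, and apart from it only colours of $e$;*
3. *for every $q\in D$, at most $\log N$ pairs $\lambda$ satisfy $qeg_\lambda\ne qe$.*

We say that $q$ *detects* $\lambda$ if $qeg_\lambda\neq qe$. An Emerson-Lei condition can still observe the transitions taken on $g_\lambda$. Blocks that end with $\ominus$ make this observation useless.

**Lemma 5.3.** *Let $\mathcal B$ have alphabet $\Sigma$. There are $P\subseteq D$ and nonempty finite sequences of blocks $u_\lambda,u'_\lambda$ such that:*

1. *the colours kept in $u_\lambda$ are those of $eg_\lambda$, and the colours kept in $u'_\lambda$ are those of $e$;*
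2. *$Du_\lambda\subseteq P$;*
3. *if $q\in P$ does not detect $\lambda$, then $u_\lambda$ and $u'_\lambda$ label loops at $q$ that use the same set of transitions.*

### 5.3 Hiding many colours

We will pick one secret pair $\lambda$ in each row and present the $m$ words $u_\lambda$ infinitely often. The order matters. As in Sec. 4, an automaton that has guessed a few secrets can use them as a clock. It can then meet the other secrets in many different states, and one of these states may detect them. The next lemma limits this effect by a quantity that does not depend on the size of the automaton.

**Lemma 5.4.** *For all $m,N\ge1$ there is a word $B\in[m]^+$ that contains every letter and has the following property. Consider any complete deterministic transition system over $[m]$ with $N$ states, and any letter $z$ that acts as the identity. Then every run on $B^\omega$ reads $z$ in at most $8^m\,m!$ distinct states.*

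The word $B$ acts idempotently as soon as any one letter is erased. A system that ignores a letter therefore cannot count the repetitions of $B$.

Theorem 5.1 now follows by counting. An accepting run must detect all secrets, one after another. Given the earlier ones, there are at most $8^m\,m!\log N$ candidates for the next, which is far fewer than $K$.

### 5.4 States and Fin-atoms

The other two parameters are handled by standard fooling arguments. We include them because they must hold for outputs with arbitrary acceptance.

**Proposition 5.5.** *Let $h\ge1$.*

1. *There is a TELA with $h+1$ states and condition true whose limit-deterministic equivalents have at least $2^h-1$ states.*
2. *There is a TELA with two states, $2h$ Fin-atoms and no Inf-atoms whose limit-deterministic equivalents have at least $2^{h/2}$ states.*

Taking the largest of the three lower bounds and comparing with Thm. 4.5 gives the following.

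**Corollary 5.6.** *Consider TELA over arbitrary alphabets with at most $n\ge2$ states, $f$ distinct Fin-sets and $\ell\ge4$ Inf-atoms. The worst-case number of states needed for limit-determinization lies between*
$$2^{\Omega(n+f+\log^2\ell/\log\log\ell)}\qquad\text{and}\qquad 2^{O(n+f+\log^2\ell)} .$$
*This holds both for Büchi outputs and for outputs with arbitrary acceptance. In particular, the number is $2^{\Theta(n+f)}$ whenever $\ell\le2^{\sqrt{n+f}}$.*

## 6 Conclusion

The two kinds of atoms in an Emerson-Lei condition behave differently under limit-determinization. Fin-atoms have an exponential cost, whereas Inf-atoms have a quasi-polynomial cost that cannot be made polynomial. The upper bound is achieved by good-for-MDP Büchi automata, while the lower bound allows any acceptance condition.

It remains open whether the true cost is $\ell^{\Theta(\log\ell)}$, $\ell^{\Theta(\log\ell/\log\log\ell)}$ or in between. Our constructions have large constants and have not been implemented. It would be interesting to see whether one or two clocks, combined with a partial normal form, give smaller automata in practice.

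## A Proofs for Sec. 3

**Proof of Lemma 3.2.** For a task $F$, let $\nu(F)=\lim_i F^i(t)/i$ be its rotation number. The limit exists because each orbit is ultimately periodic modulo a period of $F$. It does not depend on $t$, because $F^i(0)\le F^i(t)\le F^{i+t}(0)$.

Compositions of tasks are tasks. Choose $x,y\in E$ that maximize $\nu(y\circ x)$, and define $s_j$ as in Def. 3.1. There are $d\ge2$ and a common period $P$ of all tasks in $E$ such that $s_{j+2d}=s_j+P$ for all large $j$. Hence $\nu(y\circ x)=\nu(x\circ y)=P/d$.

Call $(z,\beta)\in E\times\{0,1\}$ *easy* if $z$ fits into infinitely many phases $j$ with $j\equiv\beta\pmod2$. For each easy pair, mark one residue modulo $M$ that contains infinitely many such $j$. Since $M>2|E|$, we can choose an unmarked residue $o$. Phases with a marked residue are not flipped, so the claim holds for easy pairs.

Suppose that $(z,0)$ is not easy, and let $G=y\circ z$. For all large even $j$ we have $z(s_j)>s_{j+1}$, and therefore $G(s_j)\ge y(s_{j+1})=s_{j+2}$.

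We claim that $z(s_j)\le s_{j+3}$ for all large even $j$. Otherwise, by periodicity, there is a large even $j$ such that the inequality fails at $j,\ j+2d,\ j+4d,\dots$. At each such index $i$ we have $G(s_i)\ge y(s_{i+3})=s_{i+4}$. Applying $G$ another $d-2$ times gives $G^{d-1}(s_i)\ge s_{i+2d}$. Thus $\nu(G)\ge P/(d-1)>P/d$, contradicting the choice of $x$ and $y$.

So for all large even $j$, the task $z$ fits into the union of phases $j,j+1,j+2$. As $M$ is odd, infinitely many even $j$ satisfy $j+1\equiv o\pmod M$. For these $j$, all three phases have bit $0$, so they lie in one $0$-slot.

If $(z,1)$ is not easy, the same argument applies with odd $j$ and $G=x\circ z$. ∎

## B Proofs for Sec. 4

On an ultimately periodic input, the state sequence of a deterministic finite device is ultimately periodic. So each finishing-time function below has a period as soon as it is finite everywhere. To show that it is a task, it remains to check finiteness and monotonicity.

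**Proof of Proposition 4.1.** *Size.* The active submonitors of a monitor form a downward path in the syntax tree. The path ends in a leaf or in a disjunction that waits for its first slot, and this end node is the whole state of the monitor. The monitors of clock $h$ consult only lower clocks, so the clocks can be updated in increasing order. Each clock has at most $S^2M$ parameter values and $2MS$ states. The total number of states is at most $S\,(2M^2S^3)^H=\ell^{O(\log\ell)}$.

*Soundness.* Suppose a monitor for $g$ starts at time $t$ and finishes at time $t'$. By induction on $g$, the colours in $v[t,t')$ satisfy $g$, whatever the clocks do. Late intervals contain only colours of $\mathrm{rec}(v)$. So if the root monitor finishes infinitely often, then $\mathrm{rec}(v)\models\varphi$.

*Completeness.* Let $v\in L_\varphi$ be ultimately periodic. Call a node *true* if $\mathrm{rec}(v)$ satisfies it. Let $\tau_g(t)$ be the finishing time of a monitor for $g$ started at time $t$. We choose the parameters by induction on $h$, so that $\tau_g$ is a task for all true nodes $g$ of height at most $h$.

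This is clear for true leaves, and there is at least one. For $h\ge1$, choose the parameters of clock $h$ by applying Lem. 3.2 to the tasks of the true nodes of height less than $h$. This choice does not affect those tasks. Let $g$ be a true node of height $h$.

- If $g=g_0\wedge g_1$, then $\tau_g=\tau_{g_1}\circ\tau_{g_0}$ is a task.
- If $g=g_0\vee g_1$, call a $\beta$-slot $[s,s')$ of clock $h$ *successful* if $\tau_{g_\beta}(s)\le s'$. One child is true, so infinitely many slots are successful. The value $\tau_g(t)$ is the finishing time in the first successful slot that begins at or after $t$. This is finite and nondecreasing in $t$.

The root is true, so its monitor always finishes and $v$ is accepted. ∎

**Proof of Lemma 4.2.** 1. If $X(R_0,w)$ is empty, König's lemma gives an infinite run. Otherwise let $c_0,c_1,\dots$ cycle through $X(R_0,w)$, and put $t_0=0$ and $t_{i+1}=b_{c_i}(t_i)$. By induction, every state of $R_{t_i}$ ends a path from $R_0$ that meets $T_{c_j}$ during $[t_j,t_{j+1})$ for all $j<i$. König's lemma yields the required run.

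2. Let $R^t_u=\theta(\{q_t\},w[t,u))$. For $t\le t'\le u$ we have $\emptyset\ne R^{t'}_u\subseteq R^t_u$. There is $t\ge1$ such that for every $t'>t$, equality holds for some $u\ge t'$. Otherwise we would find $t_0<\dots<t_n$ with $R^{t_0}_u\supsetneq\dots\supsetneq R^{t_n}_u\ne\emptyset$ for $u=t_n$, which is impossible with $n$ states.

Suppose the run satisfies $\mathrm{Inf}(T_c)$, and let $s\ge t$. Choose $t'>s$ such that the run meets $T_c$ during $[s,t')$, and choose $u$ with $R^{t'}_u=R^t_u$. Every state of $R^t_u$ is then reached from $q_s\in R^t_s$ through $q_{t'}$, on a path that meets $T_c$. So the breakpoint test started at time $s$ finishes. ∎

**Proof of Proposition 4.3.** *Size.* A reserved channel has no extension in a later set $\Gamma_h$. So if two distinct reserved channels use the same register, neither of their strings is a prefix of the other, and they are never open together. A probe stores nothing while its channel is closed, and a clock runs only one of its probes at a time. Hence five registers suffice.

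A state consists of the parameters, the phase counters, the set $R$ and five subsets of $R$. The sets contribute a factor $(1+2^5)^n$. For $h<H$ we have $|\Gamma_h|\le5\cdot2^h\le5k$, so a clock chooses among at most $5k^2$ probes. Each of the $H$ clocks thus contributes a factor $k^{O(1)}$.

A *start state* has arbitrary parameters, an arbitrary nonempty $R$, zero counters and empty registers. We keep the states that are reachable from start states.

*Property 1.* Reading a finite prefix changes neither the set of colours output infinitely often nor, by monotonicity of $b_c$, the set $X$. So we may assume that $q$ is a start state. If $c$ is output infinitely often, then $b_c(t)<\infty$ for infinitely many $t$, and hence for all $t$.

*Property 2.* Let $X=X(R_0,w)$, which we may assume to be nonempty. Since $b_c$ is nondecreasing, a probe for $c$ on $(r,\sigma)$ started at time $t$ finishes at time
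$$b_{c,\sigma}(t)=\min\{\,b_c(s)\mid s\ge t\text{ and the channel is open throughout }[s,b_c(s))\,\}.$$
This function is nondecreasing and depends only on clocks $1,\dots,|\sigma|$. We choose the parameters by induction on $h$, so that $b_{c,\sigma}$ is a task for all $c\in X$ and $(r,\sigma)\in\Gamma_h$.

For $h=0$ we have $b_{c,\varepsilon}=b_c$. For the step, there are at most $5k^2$ such tasks, so Lem. 3.2 supplies parameters for clock $h+1$. Suppose $b_{c,\sigma}$ fits into a $\beta$-slot of this clock. Then the slot contains an interval $[s,b_c(s))$ throughout which $(r,\sigma\beta)$ is open. This happens infinitely often for both values of $\beta$, so $b_{c,\sigma\beta}$ is finite everywhere.

At level $H$, the probe of each $c\in X$ therefore always finishes, and $c$ is output infinitely often. ∎

**Proof of Theorem 4.5.** Every accepting run leaves the subset automaton, and the remaining states form a deterministic part that cannot be left. So both automata are limit-deterministic. The size bounds follow from Props. 4.1 and 4.3.

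*Soundness.* Consider an accepting run on $w$ that enters a state $q$ of $\mathcal T_J$ at time $t$, and let $v$ be the output from then on. We have $\mathrm{rec}(v)\models\varphi_J$. For $\mathcal G^{\mathrm{EL}}$ this is what the acceptance condition says. For $\mathcal G^{\mathrm B}$ it holds because $L_{\varphi_J}$ is prefix-independent, so that every reachable state of the automata of Prop. 4.1 accepts a subset of $L_{\varphi_J}$.

By Prop. 4.3(1) and Lem. 4.2(1), some $\delta_J$-run on $w[t,\infty)$ from $R(q)$ satisfies $\mathrm{Inf}(T_c)$ for all $c\in\mathrm{rec}(v)$. It also satisfies $\mathrm{Fin}(U_j)$ for all $j\in J$. As $\alpha$ is positive, the run satisfies $\alpha$. Finally, $R(q)\subseteq\theta(I,w[0,t))$, so $w\in\mathcal L(\mathcal A)$.

*Completeness.* Let $w$ be ultimately periodic with an accepting run $q_0q_1\dots$ of $\mathcal A$. Let $J$ consist of those $j$ for which the run satisfies $\mathrm{Fin}(U_j)$. Apply Lem. 4.2(2), for the relation $\delta_J$, to a suffix of the run that stays in $\delta_J$. We get $t\ge1$ with $X(\{q_t\},w[t,\infty))\models\varphi_J$.

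By Prop. 4.3(2), some state of $\mathcal T_J$ that carries $\{q_t\}$ produces an output $v\in L_{\varphi_J}$ on $w[t,\infty)$. A bridge enters this state at time $t$. In $\mathcal G^{\mathrm B}$ we let the bridge also select the initial state of an automaton that accepts $v$.

*Good-for-MDP.* Let $\mathcal G$ be either automaton. Fix an MDP $\mathcal M$ and a finite-memory scheduler that attains $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal A))$. It induces a finite Markov chain $\mathcal C$.

The product of $\mathcal C$ with the deterministic part of $\mathcal G$, completed by a rejecting sink, is again a finite Markov chain. Each of its states $(s,q)$ determines the transition of $q$ on $L(s)$. Call a BSCC *accepting* if the set of these transitions satisfies the condition of $\mathcal G$.

For a path $s_0s_1\dots$ of $\mathcal C$, let $P_t=\theta(I,L(s_0)\dots L(s_{t-1}))$. Call a time $t$ *good* if $(s_t,q)$ lies in an accepting BSCC for some $q$ with $R(q)\subseteq P_t$.

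There are only countably many ways to start a deterministic run at some time in some state. So almost surely, every such run reaches a BSCC and visits all its states infinitely often. On such a path, any accepting run of $\mathcal G$ reaches an accepting BSCC, and its set $R$ is always contained in $P_t$. Hence almost every path whose label is in $\mathcal L(\mathcal A)$ has a good time.

Now define a scheduler on $\mathcal M\times\mathcal G$. It copies the actions of the optimal scheduler and stays in the subset automaton until the first good time $t$, say with witness $q$. It then takes the bridge to the $L(s_t)$-successor $q'$ of $q$. This bridge exists because $R(q')\subseteq\theta(P_t,L(s_t))$. From there the run is accepting with probability one. So the scheduler attains $\mathbf{Pr}^{\max}_{\mathcal M}(\mathcal L(\mathcal A))$. ∎

**Proof of Proposition 4.6.** This is a standard argument about monotone formulas of depth three, cf. [14]. Identify transitions with colours. Replace each disjunct $\mathrm{Fin}(T_0)\wedge\bigwedge_j\mathrm{Inf}(T_j)$ by the weaker formula $\psi=\bigwedge_j\mathrm{Inf}(T_j\setminus T_0)$. If $X\models\psi$, then $X\setminus T_0$ satisfies the original disjunct. By monotonicity, $\psi$ still implies $\varphi_{m,2m}$.

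Suppose there are fewer than $2^m$ disjuncts. Then some $\psi$ holds in more than $m^m$ of the $(2m)^m$ minimal models. In some row $i$, these models together use more than $m$ pairs.

Choose one colour from each of these pairs, and add all colours outside row $i$. Each of the more than $2^m$ resulting sets violates $\varphi_{m,2m}$, and hence some atom of $\psi$. No two of them violate the same atom, because their union contains a minimal model that satisfies $\psi$. So $\psi$ has more than $2^m$ atoms. ∎

## C Proofs for Sec. 5

**Proof of Lemma 5.2.** Number the pairs $1,\dots,r$, where $r=mK$. For binary strings $\xi$ of length at most $r$, define words $e_\xi$ by $e_\varepsilon=\varepsilon$ and
$$e_{\xi0}=(e_\xi\,a_{|\xi|+1}\,e_\xi)^p,\qquad e_{\xi1}=(e_\xi\,b_{|\xi|+1}\,e_\xi)^p .$$
Each $e_\xi$ acts idempotently. A state fixed by $e_{\xi\beta}$ lies in the image of $e_\xi$, so it is fixed by $e_\xi$. Thus for each $q\in D$ the set $\Xi_q=\{\xi\mid qe_\xi=q\}$ is a prefix-closed tree.

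For $\xi\in\Xi_q$ of length $r$, let $h(q,\xi)$ count the nonempty prefixes of $\xi$ whose sibling is not in $\Xi_q$. Walk down $\Xi_q$ from the root, choosing uniformly among the available children and stopping if there are none. The walk reaches $\xi$ with probability $2^{h(q,\xi)-r}$. Summing over $\xi$ and $q$ gives
$$\sum_{|\xi|=r}\ \sum_{q:\ \xi\in\Xi_q}2^{h(q,\xi)}\le N\,2^r .$$
So some $\xi$ of length $r$ satisfies $h(q,\xi)\le\log N$ for all states $q$ fixed by $e_\xi$.

Let $e=e_\xi$. Let $g_\lambda=e_{\xi'}$, where $\xi'$ is the sibling of the prefix of $\xi$ of length $\lambda$. Properties 1 and 2 are immediate. Property 3 holds because $qe$ is fixed by $e$ for every $q$. ∎

**Proof of Lemma 5.3.** Let $v$ be a nonempty product of the blocks $e\oplus$ and $e\ominus$ that minimizes $|Dv|$, and put $P=Dv$. For $s\in\{\oplus,\ominus\}$, the word $esv$ maps $P$ into $P$. By minimality, the image $D\,vesv$ has at least $|P|$ elements. So $esv$ permutes $P$, and $(esv)^p$ fixes $P$ pointwise. Define
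$$u_\lambda=eg_\lambda{\ominus}v\,(e{\ominus}v)^{p-1}\cdot eg_\lambda{\oplus}v\,(e{\oplus}v)^{p-1},\qquad
u'_\lambda=eg_\lambda{\ominus}v\,(e{\ominus}v)^{p-1}\cdot(e{\oplus}v)^{p}.$$
Properties 1 and 2 are clear.

If $q\in P$ does not detect $\lambda$, then $g_\lambda$ labels a loop at $qe$. So each half of each word is a loop at $q$. The two paths differ only in that $u_\lambda$ traverses the $g_\lambda$-loop at $qe$ twice and $u'_\lambda$ traverses it once. ∎

**Proof of Lemma 5.4.** Write $u\equiv u'$ if the words $u,u'\in[m]^*$ act in the same way in every complete deterministic system with $N$ states. This is a congruence, and $u^p\equiv u^{2p}$ for $p=N!$. Let $\pi_z$ be the morphism that erases $z$. We write $V-y$ for $V\setminus\{y\}$.

*Step 1: the words.* Define functions $\mathsf l,\mathsf r:\mathbb Z\to\mathbb Z$ of period $4$ by the following table.

| $t \bmod 4$ | 0 | 1 | 2 | 3 |
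|---|---|---|---|---|
| $\mathsf l(t)$ | 0 | 1 | 0 | −1 |
| $\mathsf r(t)$ | 0 | −1 | −2 | −1 |

Inspection shows that
$$\mathsf l(t+1)=\mathsf r(t)+1\qquad\text{and}\qquad \mathsf l(\mathsf r(t))=\mathsf r(\mathsf l(t)).\tag{C.1}$$
Both compositions take the values $0,-1,0,-1$.

A *position* is a pair $(t,y)\in\mathbb Z\times\{0,\dots,m\}$. Positions are ordered lexicographically, and $(t,y)+i$ means $(t+i,y)$. A *cut* for $V\subseteq[m]$ is a position whose second component is not in $V$.

By induction on $|V|$ we define words $A_V(t,y)$ for $y\in V$, and words $W_V(a,b)$ for cuts $a\le b$ for $V$:
$$A_V(t,y)=y\cdot W_{V-y}\big((\mathsf l(t),y),\ (\mathsf r(t)+8p,y)\big),\qquad
W_V(a,b)=\prod_{\substack{a<(t,y)<b\\ y\in V}}A_V(t,y).$$
The product is taken in increasing order, and it is empty for $V=\emptyset$. These words use only letters of $V$. They satisfy
$$W_V(a,b)\,W_V(b,c)=W_V(a,c)\qquad\text{and}\qquad W_V(a+4,b+4)=W_V(a,b).$$
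We put $B=W_{[m]}\big((0,0),(4,0)\big)$, which contains every letter.

*Step 2: long segments.* For cuts $a,b$ in either order, let $[a,b]_V$ be the $\equiv$-class of $W_V(a,b+4pj)$, where $j$ is any integer with $b+4pj\ge a+4p$. This does not depend on $j$. Indeed, the word begins with $W_V(a,a+4)^p$, and increasing $j$ by one prepends another copy of this factor. We have
$$[a,b]_V\,[b,c]_V=[a,c]_V .\tag{C.2}$$
The equation remains true if one of the two factors is replaced by $W_V(a,b)$ with $a\le b$, or by $W_V(b,c)$ with $b\le c$, respectively. Since $\mathsf r(t)+8p-\mathsf l(t)\ge4p$, we also have
$$A_V(t,y)\in y\,\big[(\mathsf l(t),y),(\mathsf r(t),y)\big]_{V-y}.\tag{C.3}$$

*Step 3: erasing a letter.* Let $\Phi_z(t,y)=(\mathsf l(t),y)$ if $y<z$, and $\Phi_z(t,y)=(\mathsf r(t),y)$ if $y>z$. We prove two statements for $z\in V$, by induction on $|V|$:

- (i) $\pi_zA_V(t,y)\equiv A_{V-z}(\Phi_z(t,y))$ for all $y\in V-z$;
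- (ii) $\pi_zW_V(a,b)\in[\Phi_z(a),\Phi_z(b)]_{V-z}$ for all cuts $a,b$ for $V$ with $b\ge a+4$.

For (i), apply (ii) for $V-y$ to the left side, and (C.3) to the right side. We omit the subscript $V-y-z$. If $y<z$, the two sides have the classes
$$y\,[(\mathsf{ll}(t),y),(\mathsf{lr}(t),y)]\qquad\text{and}\qquad y\,[(\mathsf{ll}(t),y),(\mathsf{rl}(t),y)].$$
If $y>z$, they have the classes
$$y\,[(\mathsf{rl}(t),y),(\mathsf{rr}(t),y)]\qquad\text{and}\qquad y\,[(\mathsf{lr}(t),y),(\mathsf{rr}(t),y)].$$
In both cases the classes agree by (C.1).

For (ii), split $W_V(a,b)$ at its factors $A_V(t,z)$, where $t$ ranges over an interval $t_1,\dots,t_2$. There is at least one such factor. Its projection lies in $[(\mathsf l(t),z),(\mathsf r(t),z)]_{V-z}$.

By (C.1), the map $\Phi_z$ is an order-preserving bijection from the positions strictly between $(t,z)$ and $(t+1,z)$ onto those strictly between $(\mathsf r(t),z)$ and $(\mathsf l(t+1),z)$. So by (i), the stretch between two consecutive such factors projects, up to $\equiv$, to
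$$W_{V-z}\big((\mathsf r(t),z),(\mathsf l(t+1),z)\big).$$
Likewise, the first stretch projects to $W_{V-z}(\Phi_z(a),(\mathsf l(t_1),z))$, and the last to $W_{V-z}((\mathsf r(t_2),z),\Phi_z(b))$. The endpoints of consecutive pieces match, so (C.2) gives (ii).

Since $\Phi_z(a+4)=\Phi_z(a)$, statement (ii) and (C.2) show that $\pi_zW_V(a,a+4)$ is idempotent modulo $\equiv$.

*Step 4: counting.* For a finite or infinite word $u$, let $\mu_z(u)$ be the number of $\equiv$-classes of words $\pi_z(u')$ such that $u'z$ is a prefix of $u$. We have $\mu_z(uu')\le\mu_z(u)+\mu_z(u')$. If $\pi_z(u)$ is idempotent modulo $\equiv$, then $\mu_z(u^\omega)\le2\mu_z(u)$.

We show by induction on $s=|V|$ that $\mu_z\big(W_V(a,a+4)^\omega\big)\le8^s\,s!$ for all $z\in V$ and all cuts $a$. The bound then also holds for each prefix $W_V(a,b)$ of this word.

The word $W_V(a,a+4)$ consists of $4s$ factors $A_V(t,y)$. If $y=z$, the factor contains exactly one $z$. If $y\ne z$, it has $\mu_z\le8^{s-1}(s-1)!$ by induction. By Step 3, the total is at most
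$$2\cdot4s\cdot8^{s-1}(s-1)!=8^s\,s!.$$

Finally, if $z$ acts as the identity, the state reached from a given state on $u'$ depends only on the class of $\pi_z(u')$. So $\mu_z(B^\omega)\le8^m\,m!$ proves the lemma. ∎

**Proof of Theorem 5.1.** 1. Let $B$ be the word of Lem. 5.4. For $\mathbf j=(j_1,\dots,j_m)\in[K]^m$, obtain $w_{\mathbf j}$ from $B^\omega$ by substituting $u_{(i,j_i)}$ for each letter $i$. Both colours of each pair $(i,j_i)$ are kept infinitely often, so $\mathcal B$ has an accepting run on $w_{\mathbf j}$.

Let $q_{\mathbf j}$ be the state of this run after some copy of $B$ that it reads entirely within $Q_D$. Then $q_{\mathbf j}\in P$ by Lem. 5.3(2), and the remaining input is again $w_{\mathbf j}$.

For $S\subseteq[m]$, let each letter $i\in S$ act on $D$ like $u_{(i,j_i)}$, and let all other letters act as the identity. The *$S$-run* is the run of this system on $B^\omega$ from $q_{\mathbf j}$. It stays in $P$, and it is determined by $q_{\mathbf j}$, $S$ and $(j_i)_{i\in S}$.

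**Claim.** *If $S\ne[m]$, then the $S$-run reads some $z\notin S$ in a state that detects $(z,j_z)$.*

Suppose not. By Lem. 5.3(3) and induction along $B^\omega$, the accepting run from $q_{\mathbf j}$ agrees with the $S$-run at all boundaries between substituted factors. In particular, it reads each factor $u_{(z,j_z)}$ with $z\notin S$ as a loop at a state of $P$ that does not detect $(z,j_z)$.

Replace each of these factors by $u'_{(z,j_z)}$. By Lem. 5.3(3), the new run takes the same transitions infinitely often, so it is accepting. But in any row $z\notin S$, only colours of $e$ are now kept infinitely often. That row has no complete pair, so $\mathcal A_{m,K}$ rejects the new word. This contradiction proves the claim.

Apply the claim repeatedly, starting from $S=\emptyset$. We obtain an ordering $z_1,\dots,z_m$ of $[m]$ such that the $\{z_1,\dots,z_{i-1}\}$-run reads $z_i$ in a state that detects $(z_i,j_{z_i})$.

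Suppose that $q_{\mathbf j}$, the ordering and $j_{z_1},\dots,j_{z_{i-1}}$ are given. Then this run is known. It reads $z_i$ in at most $8^m\,m!$ states by Lem. 5.4, and each of them detects at most $\log N$ pairs by Lem. 5.2. So there are at most $8^m\,m!\log N$ possible values of $j_{z_i}$. Counting all $\mathbf j$ gives
$$K^m\le N\cdot m!\cdot\big(8^m\,m!\,\log N\big)^m .$$
If $N\le m^{m^2}$, taking $m$-th roots and using $m\ge8$ yields
$$K\le m^m\cdot m\cdot 8^m\cdot m^m\cdot m^2\log m\le m^{3m+4}<m^{4m},$$
a contradiction. Hence $|Q_D|=N-1\ge m^{m^2}$.

2. Use the same argument with $P=De$ and $u_\lambda=g_\lambda e$. The word $e$ constructed for Lem. 5.2 acts idempotently. So $u_\lambda$ is a loop at every $q\in P$ that does not detect $\lambda$. Only the end of the proof of the claim changes.

Since $m\ge2$, every word that ends in $u_\lambda^\omega$ is rejected. Hence a $u_\lambda$-loop at a reachable state contains no Büchi transition. Deleting the loops $u_{(z,j_z)}$ with $z\notin S$ therefore leaves a run with infinitely many Büchi transitions. In the rows $z\notin S$, only colours of $e$ occur infinitely often in its word, so this word is rejected by $\mathcal D_{m,K}$. This is again a contradiction. ∎

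**Proof of Proposition 5.5.** We use the following observation. Let $\mathcal W$ be a finite nonempty set of nonempty words such that a limit-deterministic TELA accepts every word in $\mathcal W^\omega$. Then it has an accepting run on a sequence of factors from $\mathcal W$, and a state $q\in Q_D$, such that every factor in $\mathcal W$ is read from $q$ infinitely often.

To see this, draw the factors independently and uniformly. Consider the countably many deterministic runs that start in some state at some factor boundary. Almost surely, in each of them, every state that occurs at infinitely many boundaries is followed infinitely often by every factor. An accepting run eventually coincides with one of these runs.

1. Take the states $0,\dots,h$, with $0$ initial, over the alphabet $2^{[h]}\cup[h]$. The transitions are $(0,Z,i)$ for $i\in Z\subseteq[h]$, and $(i,i,0)$ for $i\in[h]$. For nonempty $Z$, apply the observation to an equivalent limit-deterministic TELA and $\mathcal W=\{Zi\mid i\in Z\}$. The first letters of the words accepted from $qZ$ are exactly the elements of $Z$. So these states are distinct for distinct $Z$.

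2. Take the two-state structure of Sec. 5.1 with colours $a_j,b_j$ for $j\in[h]$, and the condition $\bigwedge_j(\mathrm{Fin}(a_j)\vee\mathrm{Fin}(b_j))$ on kept colours. Let $\mathcal Y=\{a_1,b_1\}\cdots\{a_h,b_h\}$. For $Y\in\mathcal Y$, apply the observation to
$$\mathcal W=\{Y\oplus\}\cup\{Y'\ominus\mid Y'\in\mathcal Y\},$$
and call the resulting state $q_Y$.

Suppose $(q_Y,\,q_YY)=(q_{Y'},\,q_{Y'}Y')$ for some $Y\ne Y'$. In the run for $Y$, replace every second block $Y\oplus$ that is read from $q_Y$ by $Y'\oplus$. The block $Y'\ominus$ is already read from $q_Y$ infinitely often, so the set of transitions taken infinitely often does not change. But now both colours of some pair are kept infinitely often, a contradiction. Hence $|Q_D|^2\ge2^h$. ∎
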